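# Refining lower probabilities to make vertical barrier distortions commute

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distortion *commutes strongly* at a coherent lower probability when distorting the lower probability gives the same model as distorting every element of its credal set. For vertical barrier models this is known to hold under 2-monotonicity and to fail in general. We determine how far 2-monotonicity can be weakened on finite spaces. Every coherent lower probability on $n$ points is a marginal of one, on at most $2^{n^2}$ points, at which all vertical barrier models commute strongly. Such a refinement may have to be superexponentially large. For lower probabilities generated by precise assessments on events, and for any fixed vertical barrier model other than the identity and the vacuous one, the worst-case size is $(\Theta(\sqrt n))^n$. Among continuous convex transformations, only the vertical barrier models admit such refinements for every coherent lower probability.

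**Keywords.** Distortion models, Vertical barrier model, Strong commutativity, Refinement, Network flows

## 1. Introduction

A probability measure can be made robust by replacing it with a neighbourhood [11, 21]. The linear vacuous, pari mutuel and total variation neighbourhoods are the usual choices, and all three are vertical barrier models [6]. When the initial model is already imprecise, there are two ways to proceed. One may enlarge each element of its credal set, as Moral does [12], or transform the lower probability event by event, as Nieto-Barba, Montes and Miranda do [13, 14]. The latter authors call the agreement of the two procedures *strong commutativity*.

They prove strong commutativity for vertical barrier models when the lower probability is 2-monotone, with a positivity assumption in the linear vacuous and pari mutuel cases [13, Thms. 5.1, 6.1, 7.1]. They also show that coherence is not enough. In the linear vacuous case the property asks that certain vectors dominating a game also dominate an element of its core. This is the idea behind Sharkey's large cores [18], which exact games with five or more players need not have [3]. Azrieli and Lehrer [2] characterised large cores by a concave extension of the game. These results leave open how much structure strong commutativity imposes on a lower probability.

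We show that, on the marginals, it imposes nothing beyond coherence. After the outcomes are split into finitely many parts, any coherent lower probability extends to one at which all vertical barrier models commute strongly. Our main lower bound says that this may require $n^{n/2}2^{-O(n)}$ parts, even for a single non-trivial vertical barrier model. For lower probabilities generated by precise assessments, or by $O(n)$ lower assessments, our construction matches this bound up to a factor $2^{O(n)}$. For arbitrary coherent lower probabilities it gives $2^{n^2}$, so a gap remains there. We know of no earlier result on the existence or size of such refinements.

Section 2 fixes the notation. Section 3 characterises the lower probabilities at which all vertical barrier models commute, and gives a family of examples based on network flows. Refinements are constructed in Section 4 and bounded from below in Section 5. Section 6 deals with other transformations, and Section 7 concludes. All proofs are in the Appendix.

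## 2. Preliminaries

All possibility spaces are finite, and $\mathcal X$ has $n\ge2$ elements. For $p\in\mathbb R^{\mathcal X}$, an event $A$ and a gamble $g$, we write $p(A)=\sum_{x\in A}p(x)$ and $p(g)=\sum_xp(x)g(x)$. The indicator of $A$ is $I_A$, and $\mathbb P(\mathcal X)$ is the set of probability measures.

The credal set of a lower probability $\underline P$ is
$$\mathcal M(\underline P)=\{P\in\mathbb P(\mathcal X)\mid P(A)\ge\underline P(A)\ \forall A\subseteq\mathcal X\}.$$
We call $\underline P$ *coherent* if it is the lower envelope of this set. Its conjugate is $\overline P(A)=1-\underline P(A^c)$, and its natural extension is $\underline E(g)=\min_{P\in\mathcal M(\underline P)}P(g)$. It is *2-monotone* if $\underline P(A\cup B)+\underline P(A\cap B)\ge\underline P(A)+\underline P(B)$ for all $A,B$.

A coherent $\underline P$ is *generated by $k$ assessments* if
$$\mathcal M(\underline P)=\{P\in\mathbb P(\mathcal X)\mid P(A_j)\ge c_j,\ j=1,\dots,k\}$$
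for some events $A_j\ne\emptyset,\mathcal X$ and real numbers $c_j$. One can always take $k\le2^n-2$. It is *generated by precise assessments* if $\mathcal M(\underline P)$ is described by any number of equalities $P(A_j)=c_j$. At most $n-1$ such equalities are needed, so in that case one can take $k\le 2n-2$.

Following [13], a *transforming function* is a non-decreasing $\phi:[0,1]\to[0,1]$ with $\phi(t)\le t$. It determines the normalised lower probability $\underline Q_\phi[\underline P]$ that equals $\phi(\underline P(A))$ on each $A\neq\emptyset,\mathcal X$.

**Definition 2.1** ([13, (P10)]). The function $\phi$ *commutes strongly at* a coherent lower probability $\underline P$ if
$$\mathcal M\big(\underline Q_\phi[\underline P]\big)=\bigcup_{P\in\mathcal M(\underline P)}\mathcal M\big(\underline Q_\phi[P]\big).$$

The inclusion $\supseteq$ always holds, because $\phi$ is non-decreasing.

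The *imprecise vertical barrier models* (IVBM) are given by
$$\phi_{(a,b)}(t)=\max\{bt+a,0\},\qquad (a,b)\in\Lambda=\{(a,b)\mid a\le0\le b,\ a+b\le1\},$$
and we write $\underline Q_{(a,b)}$ for the corresponding distortion. The cases $a=0$, $a+b=1$ and $b=1$ are the linear vacuous, pari mutuel and total variation models, respectively. We call $(a,b)$ *proper* if $a+b>0$ and $(a,b)\ne(0,1)$. This excludes only the vacuous model and the identity.

For $P,Q\in\mathbb P(\mathcal X)$ and $(a,b)\in\Lambda$ we have
$$Q\in\mathcal M\big(\underline Q_{(a,b)}[\underline P]\big)\iff Q(A)\ge b\underline P(A)+a\quad\forall A\subseteq\mathcal X,\tag{1}$$
$$Q\in\mathcal M\big(\underline Q_{(a,b)}[P]\big)\iff Q(g)\ge bP(g)+a\quad\forall g\in[0,1]^{\mathcal X}.\tag{2}$$
Indeed, the inequalities in (1) for $\emptyset$ and $\mathcal X$ are automatic, and (2) follows from (1) because the indicators are the vertices of the cube.

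## 3. Commutativity on a fixed space

**3.1. A characterisation.** The following property, a variant on the unit cube of the condition in [2], is what replaces 2-monotonicity.

**Definition 3.1.** A coherent lower probability $\underline P$ is *roundable* if for every $g\in[0,1]^{\mathcal X}$ there are weights $\lambda_A\ge0$, $A\subseteq\mathcal X$, such that
$$\sum_A\lambda_A=1,\qquad \sum_A\lambda_AI_A=g,\qquad\sum_A\lambda_A\underline P(A)\ge\underline E(g).$$

**Theorem 3.1.** *All IVBMs commute strongly at a coherent lower probability $\underline P$ if and only if $\underline P$ is roundable.*

If $\underline P$ is 2-monotone, then $\underline E(g)=\int_0^1\underline P(\{g>\theta\})\,d\theta$, so the level sets of $g$ provide the weights. Thus Theorem 3.1 contains the strong commutativity results of [13], with no positivity assumption.

**3.2. Flow models.** The events in Definition 3.1 need not be nested, and this allows many further examples. Consider a finite directed graph with arc set $\mathcal E$, where loops and parallel arcs are allowed, and a real function $\beta$ on its nodes. A *feasible flow* is a vector $z\in\mathbb R_+^{\mathcal E}$ whose inflow minus outflow at each node $v$ equals $\beta(v)$.

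**Definition 3.2.** Let $\mathcal Y\subseteq\mathcal E$. Assume that feasible flows exist and that all of them satisfy $z(\mathcal Y)=1$. Let $\mathcal C\subseteq\mathbb P(\mathcal Y)$ be the set of their restrictions to $\mathcal Y$. The lower envelope of $\mathcal C$ on events is called a *flow model*.

**Proposition 3.1.** *A flow model is roundable, and its credal set is $\mathcal C$.*

This is a form of the classical integrality of node potentials in network flows. See [16], and [5] for the related notion of box-total dual integrality.

**Example 3.1.** The *Fréchet class* of all joint distributions with two given marginals is the set of feasible flows in a complete bipartite graph. Hence all IVBMs commute strongly at its lower envelope, which need not be 2-monotone. For two uniform binary variables, let $A$ and $B$ be the events that the first and the second, respectively, equal $0$. Then $\underline P(A)=\underline P(B)=\underline P(A\cup B)=1/2$ and $\underline P(A\cap B)=0$. ♦

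## 4. Refining lower probabilities

We refine a possibility space in the sense of Shafer [17], by splitting its elements. For a map $\pi:\mathcal Y\to\mathcal X$ and $r\in\mathbb R^{\mathcal Y}$, the marginal $\pi r$ is given by $\pi r(A)=r(\pi^{-1}(A))$.

**Definition 4.1.** A *refinement* of a coherent lower probability $\underline P$ on $\mathcal X$ consists of a finite set $\mathcal Y$, a surjection $\pi:\mathcal Y\to\mathcal X$ and a coherent lower probability $\underline R$ on $\mathcal Y$ such that
$$\underline R(\pi^{-1}(A))=\underline P(A)\quad\forall A\subseteq\mathcal X.$$
Its *size* is $|\mathcal Y|$. It is *faithful* if $\pi\mathcal M(\underline R)=\mathcal M(\underline P)$.

The inclusion $\pi\mathcal M(\underline R)\subseteq\mathcal M(\underline P)$ holds for every refinement. Faithfulness means that the natural extension is also unchanged on all gambles on $\mathcal X$.

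**Theorem 4.1.** *Let $\underline P$ be a coherent lower probability on $n$ points, generated by $k$ assessments. Then $\underline P$ has a faithful refinement that is a flow model, of size at most*
$$\frac{n-1}{2^{n-1}}\binom{n+k}{n-1}\,n^{n/2}.\tag{3}$$
*All IVBMs commute strongly at this refinement. In particular, size $2^{n^2}$ always suffices, and size $n4^nn^{n/2}$ suffices if $\underline P$ is generated by precise assessments.*

The assessed values may be arbitrary real numbers. The graph and the map $\pi$ depend only on the assessed events.

Every polytope is a linear image of a flow polytope, and the size of such representations is studied in [9]. The difficulty here is that the linear map must be a marginalisation. Our graph records which regions are adjacent in a generic hyperplane arrangement on a torus; see [8] for such arrangements. The weights we put on its arcs are suggested by the differentiation formula for box splines [7].

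It follows that the distortion of the credal set can always be obtained by refining, distorting event by event, and marginalising.

**Corollary 4.1.** *For the refinement $\underline R$ of Theorem 4.1 and every $(a,b)\in\Lambda$,*
$$\pi\mathcal M\big(\underline Q_{(a,b)}[\underline R]\big)=\bigcup_{P\in\mathcal M(\underline P)}\mathcal M\big(\underline Q_{(a,b)}[P]\big).$$

Theorem 4.1 also limits any converse to the results of [13]. Suppose a property passes to marginals, as 2-monotonicity does, and is necessary for the strong commutativity of all IVBMs. Then it holds for every coherent lower probability.

## 5. How large must a refinement be?

**5.1. The lower bound.** Let $\chi(m)$ be the largest absolute value of an entry in the inverse of an invertible $m\times m$ matrix with entries in $\{0,1\}$. Alon and Vũ [1] proved that
$$\chi(m)\ge m^{m/2}\,2^{-(2+o(1))m}.\tag{4}$$
The next result applies to all refinements, whether or not they are faithful or flow models. It assumes commutativity for one parameter only.

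**Theorem 5.1.** *Let $(a,b)\in\Lambda$ be proper and $n\ge4$. There is a coherent lower probability on $n$ points, generated by $n-2$ precise assessments, such that every refinement at which $\phi_{(a,b)}$ commutes strongly has size at least*
$$\chi(n-3)\ge n^{n/2}\,2^{-(2+o(1))n}.$$

The credal set in this example is a segment. We show that commutativity forces its direction to be spanned by an integer vector whose entries are at most the size of the refinement. That step adapts the theory of compressed polytopes [15, 20] and their Gröbner bases [19], and we prove what we need directly.

**Corollary 5.1.** *Fix a proper $(a,b)$. Let $r(n)$ be the least integer such that every coherent lower probability on $n$ points generated by precise assessments has a refinement of size at most $r(n)$ at which $\phi_{(a,b)}$ commutes strongly. Then*
$$4^{-n-o(n)}\,n^{n/2}\le r(n)\le4^{\,n+o(n)}\,n^{n/2}.$$
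*For each fixed $C\ge2$, the worst-case size for lower probabilities generated by at most $Cn$ assessments is likewise $(\Theta(\sqrt n))^n$.*

**5.2. Approximate commutativity.** The lower bound concerns the exact equality in Definition 2.1. If a fixed error in the parameter $a$ is tolerated, a refinement of linear size is enough.

**Proposition 5.1.** *For every integer $m\ge1$, each coherent lower probability on $n$ points has a faithful refinement $\underline R$ of size $mn$ such that, for all $(a,b)\in\Lambda$,*
$$\mathcal M\big(\underline Q_{(a,b)}[\underline R]\big)\subseteq\bigcup_{R\in\mathcal M(\underline R)}\mathcal M\big(\underline Q_{(a-b/m,\,b)}[R]\big).$$

## 6. Other transforming functions

Convex transforming functions preserve 2-monotonicity, which makes them the natural candidates for extending Theorem 4.1. Among the continuous ones no extension is possible, and four points are enough to see it.

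**Theorem 6.1.** *For a continuous convex transforming function $\phi$, the following are equivalent:*

1. *$\phi=\phi_{(a,b)}$ for some $(a,b)\in\Lambda$.*
2. *Every coherent lower probability has a refinement at which $\phi$ commutes strongly.*
3. *The lower envelope of every Fréchet class of two binary variables has such a refinement.*

Under strict convexity, 2-monotonicity cannot be weakened at all. This parallels the necessity of 2-monotonicity for least favourable pairs, due to Huber and Strassen [10].

**Proposition 6.1.** *If a strictly convex transforming function commutes strongly at a coherent lower probability $\underline P$, or at a refinement of it, then $\underline P$ is 2-monotone.*

## 7. Conclusions

For vertical barrier models, strong commutativity reaches far beyond 2-monotonicity: it can be obtained from any coherent lower probability by describing the outcomes in more detail. The amount of detail required can exceed every polynomial in the number $2^n$ of events. Table 1 collects the results.

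**Table 1.** *Refinements at which strong commutativity holds, for coherent lower probabilities on $n$ points.*

| Transformation | Initial model | Worst-case size |
|---|---|---|
| All IVBMs | Roundable | $n$ |
| One proper IVBM, or all IVBMs | Precise assessments | $(\Theta(\sqrt n))^n$ |
| One proper IVBM, or all IVBMs | Arbitrary | Between $n^{n/2}2^{-O(n)}$ and $2^{n^2}$ |
| Continuous, convex, not an IVBM | A suitable $2\times2$ Fréchet class | None exists |
| Strictly convex | Not 2-monotone | None exists |

We have not closed the gap in the third row. Our lower bound uses only the affine hull of the credal set, so a substantially larger one would have to use its other faces. We also leave open whether Theorem 6.1 holds without convexity.

## A. Proofs

**Lemma A.1.** *Let $\mathcal C\subseteq\mathbb P(\mathcal X)$ be a non-empty polytope, $Q\in\mathbb P(\mathcal X)$ and $(a,b)\in\Lambda$. If $Q(g)\ge b\min_{P\in\mathcal C}P(g)+a$ for all $g\in[0,1]^{\mathcal X}$, then $Q\in\mathcal M(\underline Q_{(a,b)}[P])$ for some $P\in\mathcal C$.*

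*Proof.* The hypothesis says that $\max_g\min_P\,(bP(g)-Q(g))\le-a$. This function is affine in each argument and both domains are polytopes, so the minimax theorem allows us to exchange the order. The claim then follows from (2). □

### Proof of Theorem 3.1

Let $\underline P$ be roundable and $Q\in\mathcal M(\underline Q_{(a,b)}[\underline P])$. Given $g\in[0,1]^{\mathcal X}$, average the inequalities (1) with the weights of Definition 3.1. This gives $Q(g)\ge b\underline E(g)+a$, and Lemma A.1 yields strong commutativity.

Conversely, assume that all IVBMs commute strongly, and fix $g\in[0,1]^{\mathcal X}$. By linear programming duality, the maximum of $\sum_A\lambda_A\underline P(A)$ over all convex decompositions $g=\sum_A\lambda_AI_A$ equals
$$\min\{y(g)+c\mid y\in\mathbb R^{\mathcal X},\ c\in\mathbb R,\ y(A)+c\ge\underline P(A)\ \forall A\subseteq\mathcal X\}.$$
We must show that an optimal pair satisfies $y(g)+c\ge\underline E(g)$.

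Let $N=\{x\mid y(x)<0\}$ and let $y^+$ be the positive part of $y$. The pair $(y^+,c+y(N))$ is feasible, since
$$y^+(A)+c+y(N)=y(A\cup N)+c\ge\underline P(A\cup N)\ge\underline P(A).$$
Its objective value is no larger, because $g\le1$. So we may assume $y\ge0$.

If $y=0$, then $c\ge1\ge\underline E(g)$. Otherwise put $b=1/y(\mathcal X)$, $a=-bc$ and $Q=by$. The constraints for $\emptyset$ and $\mathcal X$ give $(a,b)\in\Lambda$, and (1) gives $Q\in\mathcal M(\underline Q_{(a,b)}[\underline P])$. By strong commutativity and (2), some $P\in\mathcal M(\underline P)$ satisfies $Q(g)\ge bP(g)+a$. That is, $y(g)+c\ge P(g)\ge\underline E(g)$. □

### Proof of Proposition 3.1

Let $\underline R$ be the flow model. Fix $g\in[0,1]^{\mathcal Y}$ and extend it by zero to $\mathcal E$. Write $e^-$ and $e^+$ for the tail and the head of an arc $e$. By linear programming duality there is a function $u$ on the nodes with
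$$u(e^+)-u(e^-)\le g(e)\quad\forall e\in\mathcal E,\qquad\sum_v\beta(v)u(v)=\min_{R\in\mathcal C}R(g).$$
For $\theta\in[0,1)$ define
$$u_\theta(v)=\lfloor u(v)+\theta\rfloor,\qquad g_\theta(e)=\lfloor u(e^-)+g(e)+\theta\rfloor-\lfloor u(e^-)+\theta\rfloor.$$
Then $g_\theta$ is the indicator of an event $A_\theta\subseteq\mathcal Y$, and $u_\theta(e^+)-u_\theta(e^-)\le g_\theta(e)$. Multiplying by $z(e)$ and summing over the arcs gives $z(A_\theta)\ge\sum_v\beta(v)u_\theta(v)$ for every feasible flow $z$. Since $\int_0^1\lfloor t+\theta\rfloor\,d\theta=t$ for all real $t$, we obtain
$$\int_0^1I_{A_\theta}\,d\theta=g,\qquad\int_0^1\underline R(A_\theta)\,d\theta\ge\min_{R\in\mathcal C}R(g).\tag{5}$$

By (5), each $R'\in\mathcal M(\underline R)$ satisfies $R'(g)\ge\min_{R\in\mathcal C}R(g)$ for all $g\in[0,1]^{\mathcal Y}$. Rescaling and adding constants extends this to all gambles. As $\mathcal C$ is a polytope, separation gives $R'\in\mathcal C$. Thus $\mathcal M(\underline R)=\mathcal C$, and (5) says that $\underline R$ is roundable. □

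### Proof of Theorem 4.1

Add to the given assessments one assessment $A_x=\{x\}$, $c_x=0$ for each $x\in\mathcal X$. Let $J=\mathcal X\sqcup\{1,\dots,k\}$ index all of them. Then
$$\mathcal M(\underline P)=\{P\in\mathbb R^{\mathcal X}\mid P(\mathcal X)=1,\ P(A_j)\ge c_j\ \forall j\in J\}.\tag{6}$$
Let $V=\{p\in\mathbb R^{\mathcal X}\mid p(\mathcal X)=0\}$, with the Euclidean inner product, and let $\Gamma=V\cap\mathbb Z^{\mathcal X}$.

**Step 1 (the graph).** Choose real numbers $\xi_j$, $j\in J$, that together with $1$ are linearly independent over $\mathbb Q$. The *hyperplanes of type $j$* are
$$H_{j,m}=\{p\in V\mid p(A_j)=m+\xi_j\},\qquad m\in\mathbb Z.$$
Whenever several of these hyperplanes pass through one point, their functionals $p\mapsto p(A_j)$ are linearly independent on $V$. Indeed, their types are distinct, and a dependence could be taken rational. Evaluating it at the point would give a rational relation among $1$ and the $\xi_j$.

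This arrangement is locally finite and invariant under translations by $\Gamma$. It divides $V$ into closed *cells*, which are polytopes because all singletons occur among the $A_j$. Call their facets *walls*. Each wall lies in exactly one hyperplane, whose type it inherits, and separates two cells.

The nodes of our graph are the cells modulo $\Gamma$, and the arcs are the walls modulo $\Gamma$. Both sets are finite, because $\Gamma$ has a bounded fundamental domain. An arc of type $j$ is directed towards the side on which $p(A_j)$ is larger. Let $\mathcal E_j$ be the set of arcs of type $j$.

A *circulation* is a vector in $\mathbb R^{\mathcal E}$, of arbitrary signs, whose inflow equals its outflow at every node.

**Step 2.** *For every circulation $z$ there is $p\in V$ with $z(\mathcal E_j)=p(A_j)$ for all $j\in J$.*

The circulations are spanned by the signed incidence vectors of the cycles of the underlying undirected graph. So it suffices to treat one such cycle. It lifts to a sequence of cells, each sharing a wall with the next, that leads from a cell $C$ to a translate $C+p$ with $p\in\Gamma$.

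The integer $\lfloor q(A_j)-\xi_j\rfloor$ is constant as $q$ ranges over the interior of a cell. It increases by one when a wall of type $j$ is crossed forwards, decreases by one when it is crossed backwards, and is unchanged at other walls. Its total change along the sequence is therefore $z(\mathcal E_j)$. The total change also equals $p(A_j)$.

**Step 3.** *There are weights $\omega(e)>0$ with $\omega(\mathcal E_j)=1$ for all $j$ such that, for every $p\in V$, the vector with value $\omega(e)p(A_j)$ on each $e\in\mathcal E_j$ is a circulation.*

Let $\nu_j\in V$ be the vector with $\langle\nu_j,p\rangle=p(A_j)$ for all $p\in V$. For $e\in\mathcal E_j$ put
$$\omega(e)=\frac{\operatorname{vol}(e)}{\|\nu_j\|\det\Gamma}.$$
Here $\operatorname{vol}$ is $(n-2)$-dimensional volume, equal to $1$ for a point if $n=2$, and $\det$ denotes the covolume of a lattice.

Since $A_j\ne\emptyset,\mathcal X$, some $p_j\in\Gamma$ has $p_j(A_j)=1$. Hence $\Gamma=\Gamma_j\oplus\mathbb Zp_j$, where $\Gamma_j=\Gamma\cap\nu_j^\perp$. The distance from $p_j$ to $\nu_j^\perp$ is $1/\|\nu_j\|$, so $\det\Gamma_j=\|\nu_j\|\det\Gamma$. The arcs of type $j$ correspond to the walls in $H_{j,0}$ modulo $\Gamma_j$. These walls tile $H_{j,0}$, so the volumes of the arcs add up to $\det\Gamma_j$. Thus $\omega(\mathcal E_j)=1$.

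Now fix a cell $C$. No non-zero translation fixes $C$, so its facets correspond one-to-one to the ends of arcs at its node, a loop having two ends. The outer unit normal of a facet of type $j$ is $\nu_j/\|\nu_j\|$ at an outgoing end and $-\nu_j/\|\nu_j\|$ at an incoming end. Therefore the outflow minus the inflow at this node is $1/\det\Gamma$ times the flux of the constant vector field $p$ through the boundary of $C$. That flux is zero by the divergence theorem.

**Step 4 (the refinement).** For $P\in\mathcal M(\underline P)$ define
$$z_P(e)=\omega(e)\big(P(A_j)-c_j\big)\ge0,\qquad e\in\mathcal E_j.$$
Fix $P_0\in\mathcal M(\underline P)$, and let $\beta$ be the inflow minus the outflow of $z_{P_0}$. Let $\mathcal Y=\bigcup_{x\in\mathcal X}\mathcal E_x$, and let $\pi$ send each arc in $\mathcal Y$ to its type.

By Step 3, $z_P-z_{P_0}$ is a circulation. So $z_P$ is a feasible flow, and its restriction to $\mathcal Y$ has marginal $P$.

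Conversely, let $z$ be a feasible flow. Apply Step 2 to $z-z_{P_0}$ to obtain $p\in V$, and put $P=P_0+p$. Then
$$P(A_j)-c_j=z(\mathcal E_j)\ge0\quad\forall j\in J.$$
By (6), $P\in\mathcal M(\underline P)$. Taking $j\in\mathcal X$ shows that the restriction of $z$ to $\mathcal Y$ has marginal $P$, and in particular $z(\mathcal Y)=1$.

We have thus defined a flow model with $\pi\mathcal C=\mathcal M(\underline P)$. By Proposition 3.1 it is a faithful and roundable refinement. By Theorem 3.1 all IVBMs commute strongly at it.

**Step 5 (the size).** Call a point lying on $n-1$ hyperplanes a *vertex*. Choose a linear function on $V$ that is not constant on any edge of a cell; there are only finitely many edge directions to avoid. Assign to each wall its vertex at which this function is least. The assignment commutes with translations by $\Gamma$.

Near a vertex the arrangement consists of $n-1$ independent hyperplanes. In each of them, exactly one of the incident walls attains its minimum at that vertex. Hence $|\mathcal E|$ is at most $n-1$ times the number of vertices modulo $\Gamma$.

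Fix a set $S$ of $n-1$ types with independent functionals. The number of vertices with these types, modulo $\Gamma$, is the index in $\mathbb Z^S$ of the lattice $\{(p(A_j))_{j\in S}\mid p\in\Gamma\}$. Use the basis $I_{\{x\}}-I_{\{x_0\}}$, $x\ne x_0$, of $\Gamma$. The index is then
$$\Big|\det\big(I_{A_j}(x)-I_{A_j}(x_0)\big)_{j\in S,\ x\ne x_0}\Big|.$$
After changing the signs of some rows, this is a $0/1$ matrix of order $n-1$. Hadamard's bound for such matrices is $n^{n/2}/2^{n-1}$ (see [4]). Summing over $S$ proves (3).

If $k\le2n-2$, the binomial coefficient in (3) is at most $2^{3n-2}$, so (3) is at most $n4^nn^{n/2}$. In general we may take $n+k\le2^{n+1}$. Since $n^{n/2}\le n!$, the quantity (3) is then at most
$$(n-1)\,2^{n(n-1)}\frac{n^{n/2}}{(n-1)!}\le n(n-1)\,2^{n(n-1)}\le2^{n^2}.\qquad\square$$

### Proof of Corollary 4.1

If $Q'\in\mathcal M(\underline Q_{(a,b)}[\underline R])$, then $Q'\in\mathcal M(\underline Q_{(a,b)}[R])$ for some $R\in\mathcal M(\underline R)$. Hence $\pi Q'\in\mathcal M(\underline Q_{(a,b)}[\pi R])$, and $\pi R\in\mathcal M(\underline P)$.

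Conversely, let $Q\in\mathcal M(\underline Q_{(a,b)}[P])$ with $P\in\mathcal M(\underline P)$. By faithfulness, $P=\pi R$ for some $R\in\mathcal M(\underline R)$. Write $R=\sum_xP(x)R_x$, where $R_x$ is a probability measure on $\pi^{-1}(x)$. Put $Q'=\sum_xQ(x)R_x$, so that $\pi Q'=Q$. For $B\subseteq\mathcal Y$, applying (2) to $g(x)=R_x(B)$ gives $Q'(B)\ge bR(B)+a\ge b\underline R(B)+a$. □

### Proof of Theorem 5.1

We first prove a lemma about linear subspaces.

**Lemma A.2.** *Let $W$ be a subspace of $\mathbb R^N$ whose vectors have coordinate sum zero. Suppose that the cone $W^\perp\cap\mathbb R^N_+$ is generated by the indicators it contains. Then $W$ is spanned by vectors of the form $s-I_S$, with $s\in\mathbb Z_+^N$ and $S\subseteq\{1,\dots,N\}$.*

*Proof.* Let $\mathcal D=\{D\mid I_D\in W^\perp\}$, which contains the whole index set. The polyhedral cone $K=\mathbb R_+^N+W$ has dual cone $W^\perp\cap\mathbb R_+^N$. Hence
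$$K=\{r\in\mathbb R^N\mid r(D)\ge0\ \forall D\in\mathcal D\}.\tag{7}$$
For $u\ge0$, let $\operatorname{lex}(u)$ be the lexicographically largest point of the non-empty compact set $F(u)=(u+W)\cap\mathbb R^N_+$.

We claim that $s=\operatorname{lex}(u)$ is integral whenever $u$ is. Suppose that $s_1,\dots,s_{i-1}$ are integers, and let $r=u-\sum_{l<i}s_le_l$, where the $e_l$ are the unit vectors. Clearly $r-s_ie_i\in K$. Suppose that $r-\sigma e_i\in v+W$ for some $v\ge0$ and $\sigma>s_i$. Then $\sum_{l<i}s_le_l+\sigma e_i+v$ is a point of $F(u)$ lexicographically larger than $s$, which is impossible. Thus, by (7),
$$s_i=\max\{\sigma\mid r-\sigma e_i\in K\}=\min\{r(D)\mid i\in D\in\mathcal D\}\in\mathbb Z.$$
The claim follows by induction on $i$.

Let $W'\subseteq W$ be the span of the vectors $\operatorname{lex}(I_S)-I_S$. It remains to show that $W'=W$. Given $u\ge0$, let $u'$ be the lexicographically largest point of $(u+W')\cap\mathbb R_+^N$, and let $S$ be its support.

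Suppose that $u'\ne\operatorname{lex}(u)$. Then $z=\operatorname{lex}(u)-u'\in W$ is lexicographically positive, and non-negative outside $S$. So $I_S+\eta z\in F(I_S)$ for small $\eta>0$. It follows that $z'=\operatorname{lex}(I_S)-I_S\in W'$ is lexicographically positive. It is also non-negative outside $S$. For small $\eta>0$, the point $u'+\eta z'$ then contradicts the choice of $u'$.

Hence $\operatorname{lex}(u)\in u+W'$ for all $u\ge0$. For any $z\in W$, the positive and negative parts satisfy $\operatorname{lex}(z^+)=\operatorname{lex}(z^-)$. Therefore $z=z^+-z^-\in W'$. □

**Step 1 (the example).** Let $m=n-3$. Choose an invertible $0/1$ matrix $G$ of order $m$ and a unit vector $e_j$ such that $w_0=G^{-1}e_j$ has an entry of absolute value $\chi(m)$. Put $\mathcal X_0=\{1,\dots,m+2\}$ and $\mathcal X=\mathcal X_0\cup\{x_*\}$. Let $A_1,\dots,A_m\subseteq\mathcal X_0$ be the events whose indicators are the rows of $[\,G\mid e_j\mid0\,]$.

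Since $a+b>0$, we have $b>0$, and we can fix $\varepsilon\in(0,1)$ with
$$b(1-\varepsilon)+a>0.\tag{8}$$
Let $P_0$ give mass $\varepsilon/(m+2)$ to each point of $\mathcal X_0$ and mass $1-\varepsilon$ to $x_*$. Let $\underline P$ be generated by the $n-2$ precise assessments
$$P(A_i)=P_0(A_i)\quad(i=1,\dots,m),\qquad P(\mathcal X_0)=\varepsilon.$$
Because $P_0$ is strictly positive, $\mathcal M(\underline P)$ is a non-degenerate segment. Its direction is
$$w=\Big(w_0,\ -1,\ 1-\textstyle\sum_iw_0(i),\ 0\Big).$$

**Step 2 (notation for a refinement).** Let $(\mathcal Y,\pi,\underline R)$ be a refinement at which $\phi_{(a,b)}$ commutes strongly. Fix $R_0$ in the relative interior of $\mathcal M(\underline R)$. A linear function that attains its minimum or maximum over $\mathcal M(\underline R)$ at $R_0$ is constant on that set. In particular, a point that is null for $R_0$ is null for every $R\in\mathcal M(\underline R)$.

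Let $\mathcal Y_0$ and $\mathcal Y_*$ be the sets of non-null points above $\mathcal X_0$ and $x_*$, respectively, and put $R_*=R_0(\cdot\mid\mathcal Y_*)$. Vectors on $\mathcal Y_0$ are extended by zero to $\mathcal Y$.

Let $W\subseteq\mathbb R^{\mathcal Y_0}$ be spanned by the restrictions to $\mathcal Y_0$ of the differences $R-R'$, for $R,R'\in\mathcal M(\underline R)$. Its vectors have sum zero, because $R(\mathcal Y_0)=\varepsilon$ for all $R$. The space $W^\perp$ consists of the gambles on $\mathcal Y_0$ whose expectation is constant on $\mathcal M(\underline R)$. Put $\mathcal D=\{D\subseteq\mathcal Y_0\mid I_D\in W^\perp\}$. For $B\subseteq\mathcal Y$ we then have
$$R_*(B)=0\ \text{ and }\ R_0(B)\in\{\underline R(B),\overline R(B)\}\quad\Longrightarrow\quad B\cap\mathcal Y_0\in\mathcal D.\tag{9}$$

**Step 3.** *The cone $W^\perp\cap\mathbb R_+^{\mathcal Y_0}$ is generated by the $I_D$, $D\in\mathcal D$.*

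Suppose that some $f$ in this cone is not a non-negative combination of these indicators. Scale it so that $\max f=f(y_1)=1$, with $y_1\in\mathcal Y_0$. By Farkas' lemma there is $q\in\mathbb R^{\mathcal Y_0}$ with $q(f)<0$ and $q(D)\ge0$ for all $D\in\mathcal D$.

Put $\tilde q=q-q(\mathcal Y_0)R_*$. This vector has sum zero, is supported on $\mathcal Y_0\cup\mathcal Y_*$, and satisfies $\tilde q(f)<0$. Moreover, $\tilde q(B)\ge0$ for every $B$ satisfying the premise of (9). We distinguish two cases.

*Case $a=0$.* Here $0<b<1$. Let $Q_0=bR_0+(1-b)R_*$. This is a probability measure that is strictly positive on $\mathcal Y_0\cup\mathcal Y_*$. We have $Q_0(B)\ge b\underline R(B)$ for every $B$, and equality implies the premise of (9). So for small $\eta>0$, the measure $Q=Q_0+\eta\tilde q$ belongs to $\mathcal M(\underline Q_{(0,b)}[\underline R])$. However,
$$Q(f)<bR_0(f)=bR(f)\quad\forall R\in\mathcal M(\underline R).$$
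By (2), this contradicts strong commutativity.

*Case $a<0$.* Put $\gamma=1-a-b\ge0$. Taking complements turns condition (1) into
$$Q(B)\le b\overline R(B)+\gamma\quad\forall B\subseteq\mathcal Y.$$
Let $Q_0=bR_0+aR_*+\gamma I_{\{y_1\}}$. It has total mass one, and by (8) it is a probability measure that is strictly positive on $\mathcal Y_0\cup\mathcal Y_*$. It satisfies the displayed inequalities, and equality again implies the premise of (9). So for small $\eta>0$, the measure $Q=Q_0-\eta\tilde q$ belongs to $\mathcal M(\underline Q_{(a,b)}[\underline R])$. However,
$$Q(f)>bR_0(f)+\gamma=bR(f)+\gamma\quad\forall R\in\mathcal M(\underline R).$$
This violates (2) at $g=1-f$ for every $R$, and again contradicts strong commutativity.

**Step 4 (the size).** Since $\pi\mathcal M(\underline R)\subseteq\mathcal M(\underline P)$ and the mass above $x_*$ is constant, $\pi W\subseteq\mathbb Rw$. The event $\{m+1\}$ has different lower and upper probabilities, and so does its preimage. Hence $\pi W\ne\{0\}$.

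By Step 3 and Lemma A.2, there are $S\subseteq\mathcal Y_0$ and $s\in\mathbb Z_+^{\mathcal Y_0}$ with $s-I_S\in W$ and
$$\pi s-\pi I_S=\kappa w,\qquad\kappa\ne0.$$
Coordinate $m+1$ shows that $\kappa$ is an integer. Both $\pi s$ and $\pi I_S$ are non-negative with total mass $|S|$, so every entry of their difference has absolute value at most $|S|$. Therefore
$$\chi(m)\le|\kappa|\,\chi(m)\le|S|\le|\mathcal Y|.$$
The asymptotic form of the bound follows from (4). □

### Proof of Corollary 5.1

The bounds on $r(n)$ are given by Theorems 5.1 and 4.1. The example of Theorem 5.1 is generated by $2n-4$ assessments. For $k\le Cn$, the binomial coefficient in (3) is at most $2^{(C+1)n}$. These two facts give the second statement. □

### Proof of Proposition 5.1

Let $\mathcal Y=\mathcal X\times\{1,\dots,m\}$. Let $\mathcal C$ consist of the products of the elements of $\mathcal M(\underline P)$ with the uniform distribution. Its lower envelope $\underline R$ is a faithful refinement.

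Given $g\in[0,1]^{\mathcal Y}$, put $h(x,i)=\sum_{l\le i}g(x,l)$, with $h(x,0)=0$. For $\theta\in[0,1)$ define the event $A_\theta$ by
$$I_{A_\theta}(x,i)=\lfloor h(x,i)+\theta\rfloor-\lfloor h(x,i-1)+\theta\rfloor.$$
Then $\int_0^1I_{A_\theta}\,d\theta=g$, and $A_\theta$ has at least $h(x,m)-1$ points above each $x$. Thus $R(A_\theta)\ge R(g)-1/m$ for all $R\in\mathcal C$. If $Q\in\mathcal M(\underline Q_{(a,b)}[\underline R])$, integrating (1) gives
$$Q(g)\ge b\min_{R\in\mathcal C}R(g)+a-b/m.$$
Lemma A.1 finishes the proof. □

### Proof of Theorem 6.1

Both results of Section 6 rest on the following obstruction.

**Lemma A.3.** *Let $\phi$ be a convex transforming function, $\underline P$ a coherent lower probability and $A_1\subseteq A_2$ two events. Let $P_1,P_2\in\mathcal M(\underline P)$ satisfy $P_1(A_1)<P_2(A_1)$ and $P_1(A_2)>P_2(A_2)$. Put $P_0=(P_1+P_2)/2$, $s=P_0(A_1)$ and $t=P_0(A_2)$, so that $0<s<t<1$. Assume that:*

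- *no $P\in\mathcal M(\underline P)$ has both $P(A_1)<s$ and $P(A_2)\le t$;*
- *$\phi(s)>0$, and $\phi$ is not affine on $[s,t]$.*

*Then $\phi$ does not commute strongly at $\underline P$.*

*Proof.* Let $\psi$ be the piecewise linear function with nodes $(0,0)$, $(s,\phi(s))$, $(t,\phi(t))$ and $(1,1)$. By convexity and the second assumption, its slopes satisfy $0<\rho_1<\rho_2<\rho_3$. Also $\psi\ge\phi$, with strict inequality on $(s,t)$.

Let $Q_0$ be the probability measure whose density with respect to $P_0$ is $\rho_1$ on $A_1$, $\rho_2$ on $A_2\setminus A_1$ and $\rho_3$ on $A_2^c$. For a given $P_0$-mass, the $Q_0$-mass is least when the lowest densities are used first. So for every event $B$,
$$Q_0(B)\ge\psi(P_0(B))\ge\phi(P_0(B))\ge\phi(\underline P(B)).\tag{10}$$

For $\eta\in(0,1)$ let $P_\eta=(1-\eta)P_0+\eta P_1$. It has the same support as $P_0$, and $P_\eta(A_1)<s$. Define $Q_\eta$ to be $\rho_1P_\eta$ on $A_1$ and $Q_0$ on $A_2^c$. On $A_2\setminus A_1$, let it be the positive multiple of $P_0$ that makes $Q_\eta(A_2)=\phi(t)$. Then $Q_\eta$ is a probability measure, and $Q_\eta\to Q_0$ as $\eta\to0$.

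We claim that $Q_\eta(B)\ge\phi(\underline P(B))$ for all $B$ when $\eta$ is small. Only events with equality throughout (10) need to be checked. For those, $P_0(B)\notin(s,t)$.

- If $P_0(B)\le s$, then $Q_0(B)=\rho_1P_0(B)$, which forces $P_0(B\setminus A_1)=0$. Hence $P_\eta(B)\le s$ and $Q_\eta(B)=\psi(P_\eta(B))\ge\phi(\underline P(B))$.
- If $P_0(B)\ge t$, then $Q_0(B^c)=\rho_3P_0(B^c)$, which forces $P_0(A_2\setminus B)=0$. Hence $Q_\eta(B)=Q_0(B)$.

So $Q_\eta\in\mathcal M(\underline Q_\phi[\underline P])$ for small $\eta$. Suppose that $Q_\eta\in\mathcal M(\underline Q_\phi[P])$ for some $P\in\mathcal M(\underline P)$. Then $\phi(P(A_1))\le Q_\eta(A_1)<\phi(s)$, so $P(A_1)<s$. Also $\phi(P(A_2))\le\phi(t)$. Convexity gives $\phi(u)\ge u\phi(t)/t>\phi(t)$ for $u>t$, so $P(A_2)\le t$. This contradicts the first assumption. □

Theorem 4.1 shows that statement 1 implies statement 2, which clearly implies statement 3. Assume now that statement 1 fails, and let $t_0$ be the largest zero of $\phi$. If $t_0=1$, or if $\phi$ were affine on $[t_0,1]$, then $\phi$ would be an IVBM. By continuity there are therefore $t_0<s<t<1$ such that $\phi$ is not affine on $[s,t]$. Note that $\phi(s)>0$.

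On $\{0,1\}^2$, consider all probability measures of the form
$$P(0,0)=s+\tau,\qquad P(0,1)=P(1,0)=\frac{t-s}2-\tau,\qquad P(1,1)=1-t+\tau.$$
They form a Fréchet class, and $\tau$ ranges over an interval with $0$ in its interior. Let $(\mathcal Y,\pi,\underline R)$ be any refinement of its lower envelope. Put $A_1=\pi^{-1}(0,0)$ and $A_2=\mathcal Y\setminus\pi^{-1}(1,1)$.

Every $R\in\mathcal M(\underline R)$ has its marginal in the Fréchet class, so $R(A_1)+R(A_2)=s+t$. Moreover, $\underline R(A_1)<s<\overline R(A_1)$. We can thus choose $R_1,R_2\in\mathcal M(\underline R)$ with $R_1(A_1)=s-\tau$ and $R_2(A_1)=s+\tau$ for some $\tau>0$. By Lemma A.3, $\phi$ does not commute strongly at $\underline R$. Hence statement 3 fails. □

### Proof of Proposition 6.1

Since 2-monotonicity passes to marginals, it suffices to treat $\underline P$ itself. Suppose that 2-monotonicity fails for the events $A,B$, and put $A_1=A\cap B$ and $A_2=A\cup B$. Every $P\in\mathcal M(\underline P)$ satisfies
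$$P(A_1)+P(A_2)=P(A)+P(B)>\underline P(A_1)+\underline P(A_2).$$
So no point of the planar polytope $\{(P(A_1),P(A_2))\mid P\in\mathcal M(\underline P)\}$ minimises both coordinates. Its lower boundary therefore begins with an edge of negative slope.

Choose $P_1,P_2\in\mathcal M(\underline P)$ that map to the left and right endpoints of this edge. The polytope lies on or above the line through the edge, which gives the first assumption of Lemma A.3. The second holds because a strictly convex transforming function is positive on $(0,1]$ and affine on no interval. Hence strong commutativity fails. □
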